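\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\FOt}{\ensuremath{\mathrm{FO}^2}}
\newcommand{\UF}{\ensuremath{\mathrm{UF}_1}}
\newcommand{\sUF}{\ensuremath{\mathrm{sUF}_1}}
\newcommand{\AUFm}{\ensuremath{\mathrm{AUF}_1^-}}
\newcommand{\ASF}{\ensuremath{\mathrm{ASF}}}
\newcommand{\bK}{\ensuremath{\overline{\mathrm{K}}}}
\newcommand{\str}[1]{\mathfrak{#1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Uniform Formulas with $\forall^*\exists^*$ Blocks\\ over Labelled Well-Quasi-Ordered Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

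\begin{document}
\maketitle

\begin{abstract}
We study the uniform one-dimensional fragment with blocks of the shape $\forall^*\exists^*$, when equality and built-in relations may be used without any restriction. Uniformity is relaxed: an uninterpreted atom with more than one variable only has to contain the free variable and the universally quantified variables of its block. Suppose that the finite substructures of the built-in structures lie in a hereditary, labelled well-quasi-ordered class with decidable membership. We prove that all uninterpreted relations of arity greater than one can then be effectively eliminated. It follows that satisfiability is decidable over linear orders, over finite linear orders, over finite trees with the ancestor order, and over nested equivalence relations. Over finite words with the successor relation it is undecidable. For hereditary classes of finite graphs of bounded clique-width we find the exact borderline: satisfiability is decidable if and only if the class is labelled well-quasi-ordered.
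\end{abstract}

\section{Introduction}

A decidable logic becomes much more useful if it stays decidable when some of its symbols have a prescribed meaning, such as equality, a linear order or the ancestor relation of a tree. The two-variable fragment, \FOt, is robust in this respect. It is decidable with equality \cite{GKV97} and with a linear order \cite{Ott01}.

The uniform one-dimensional fragment, \UF, of Hella and Kuusisto \cite{HK14} carries \FOt{} over to relations of arbitrary arity. Its quantifiers come in purely existential or purely universal blocks that leave at most one variable free, and the non-unary atoms under a block all have the same variables. One says that a symbol is used \emph{freely} if its atoms are exempt from the last condition. \UF{} is decidable with free use of equality \cite{KK14} and of one equivalence relation \cite{KK15}. It is decidable with one linear order used uniformly, and undecidable with two linear orders used freely \cite{IK18}. One-dimensional formulas over words and trees are studied in \cite{KK21}.

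Kiero\'nski \cite{Kie23} asked what happens when a block may contain both kinds of quantifiers. He proved the exponential model property for the fragment \AUFm, in which each block is purely universal or ends with $\exists$. Fiuk, Kiero\'nski and Michielini \cite{FKM24} extended this to Maslov's class \bK, and Fiuk \cite{Fiu26} has since studied \bK{} with equivalence. The results of \cite{Kie23,FKM24} concern logics without equality, and for a reason. With equality, already the G\"odel class $\forall\forall\exists$ is undecidable \cite{Gol84}, and \AUFm{} contains infinity axioms \cite{Kie23}. The effect of equality on mixed blocks is left as a question in \cite{Kie23} and in its journal version \cite{FK25}.

We ask a broader question: \emph{which built-in relations can be used freely together with alternation?} Consider the formula
\[
\forall x\forall y\exists z\,\bigl(x<y\wedge \mathit{Conflict}(x,y)\rightarrow x<z\wedge z<y\wedge \mathit{Resolves}(z,x,y)\bigr).
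\]
The construction in \cite{Kie23} makes many copies of every element, so that each tuple can be given a witness on a set of its own. This is impossible here. In a finite linear order, the number of elements between $x$ and $y$ may be anything from zero up. Tuples with few potential witnesses compete for them, and the competition may spread through the structure. We will see that along a successor relation it spreads far enough to simulate a Turing machine, whereas along an order it can be controlled.

\paragraph{Our contribution.}
We introduce the \emph{anchored Skolem fragment}, $\ASF[\tau]$, where $\tau$ is a signature of built-in relations. Its blocks have the shape $\forall^*\exists^*$ and leave at most one variable free. Equality and the symbols of $\tau$ are used freely. Every other atom with more than one variable must contain the free variable and the universally quantified variables of its block. The logic contains \FOt, the strongly uniform fragment \sUF{} of \cite{KK15}, and all \AUFm{} formulas whose blocks are of the shape $\forall^*\exists^*$.

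The main result, Theorem~\ref{t:main}, concerns any hereditary, labelled well-quasi-ordered class $\cK$ of finite $\tau$-structures with decidable membership. It says that all uninterpreted relations of arity greater than one can be effectively eliminated. The elimination is valid at once on all structures, finite or infinite, whose finite substructures are in $\cK$. Over any class of such structures, $\ASF[\tau]$ is therefore decidable exactly when the $\forall^*\exists^*$ sentences with only built-in and unary symbols are. This gives decidability over linear orders, finite linear orders, well-orders, finite trees with the ancestor order, and nested equivalence relations (Corollary~\ref{c:examples}). To our knowledge this is new even for a single linear order.

We then show that the hypothesis is the right one, at least for graphs of bounded clique-width. Over a hereditary class of finite graphs of bounded clique-width, the logic is decidable if and only if the class is labelled well-quasi-ordered (Theorem~\ref{t:dichotomy}). The negative half combines a tiling argument with a structure theorem of Dumas and Lopez \cite{DL26}. Our algorithm is based on proof search, and we obtain no complexity bound.

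\paragraph{Related work and methods.}
Eliminating relations is a problem about existential second-order logic. Over words with successor, that logic defines only regular languages if the first-order part has two variables \cite{GR99}, or has the prefix $\exists^*\forall\exists^*$ or $\exists^*\forall\forall$; these are the maximal standard prefix classes with this property \cite{EGG00}. Our theorem gives a regular fragment, over words with order, in which any number of universal quantifiers may precede the existential ones.

From \cite{Kie23} we take the idea of defining a model set by set and reserving room for every witness. The reservation, made there with Hall's theorem, is made here with the Lov\'asz Local Lemma, as in Alon's argument for independent transversals \cite{Alo88}. Lemma~\ref{l:glue} is a form of preservation under $k$-ary covered extensions, a notion from \cite{SAC16}. Lemmas~\ref{l:closed} and~\ref{l:disjoint} are related to Pouzet's work on the kernel of a relational structure (see \cite{Pou24}) and to Neumann's separation lemma. The new tool is a \emph{plan}: a first-order condition that covers a structure by finitely many levels of finite patches. The levels are arranged so that witnesses need to be plentiful only in comparison with patches of the same or a lower level.

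\section{Preliminaries}

\subsection{Notation and terminology}

Signatures are finite and relational, with positive arities. Structures are non-empty, and equality is always available. The domain of $\str A$ is $A$. The set of entries of a tuple $\bar a$ is $[\bar a]$. A formula is \emph{existential} if it is built from literals with $\wedge$, $\vee$ and $\exists$. A \emph{realization} of a formula is a tuple satisfying it. For compactness, $\omega$-saturated models and other standard model theory we refer to \cite{Hod93}.

\subsection{Built-in relations and well-quasi-orders}

Fix a signature $\tau$ of \emph{built-in} symbols. All other relation symbols are \emph{uninterpreted}. A sentence is \emph{satisfiable over} a class $\cC$ of $\tau$-structures if it holds in an expansion of a member of $\cC$. A \emph{labelled} member of $\cC$ is an expansion of a member by unary relations.

A class $\cK$ of finite $\tau$-structures is \emph{hereditary} if it is closed under isomorphisms and induced substructures. It is \emph{labelled well-quasi-ordered} (\emph{lwqo}) if, for each finite set of unary symbols, every infinite sequence $\str A_0,\str A_1,\ldots$ of members of $\cK$ labelled with these symbols has $i<j$ such that $\str A_i$ embeds into $\str A_j$.

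By $\cK^\infty$ we denote the class of all $\tau$-structures, finite or not, whose finite substructures belong to $\cK$. It is axiomatized by the universal theory $T_\cK$ that forbids each finite structure outside $\cK$.

\subsection{The logic}

The set of formulas of $\ASF[\tau]$ is generated by the following rules.
\begin{itemize}\itemsep0pt
\item Literals with one variable are formulas.
\item Conjunctions and disjunctions of formulas are formulas.
\item Let $\psi(x_0,\bar x,\bar y)$ be built with $\wedge$ and $\vee$ from (a)~formulas with at most one free variable, (b)~arbitrary literals over $\tau\cup\{=\}$, and (c)~uninterpreted literals that contain $x_0$ and all variables of $\bar x$. Then the \emph{block} $\forall\bar x\exists\bar y\,\psi$ is a formula.
\end{itemize}
Either of $\bar x,\bar y$ may be empty. The variable $x_0$ need not occur in $\psi$; the block is then a sentence, and no literals of kind (c) appear. The example from the introduction is read as $\forall x\,[\forall y\exists z\ldots]$. The strong uniformity of \cite{KK15,Kie23} would require the literals of kind (c) to contain all of $\bar y$ as well.

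\subsection{Normal form and a basic gluing lemma}

Call the uninterpreted symbols of arity at least two \emph{hidden}. An \emph{anchored sentence} is a conjunction
\begin{equation}\label{eq:nf}
\phi\;=\;\bigwedge_{j=1}^{m}\forall\bar x_j\exists\bar y_j\,\psi_j(\bar x_j,\bar y_j),
\end{equation}
where each $\psi_j$ is quantifier-free, $\bar x_j$ is non-empty, and every hidden atom of $\psi_j$ contains all variables of $\bar x_j$. Up to routine rewriting, anchored sentences belong to $\ASF[\tau]$.

\begin{lemma}\label{l:nf}
From an $\ASF[\tau]$ sentence $\phi_0$ one can compute an anchored sentence $\phi$, with additional unary symbols, such that $\phi$ implies $\phi_0$ and every model of $\phi_0$ expands to a model of $\phi$.
\end{lemma}

\begin{proof}
This is Scott's reduction, as in \cite{Kie23}. For each hidden $R$, replace the atoms $R(x,\ldots,x)$ by $P_R(x)$ and add the conjunct $\forall x\,(P_R(x)\leftrightarrow R(x,\ldots,x))$. Then repeatedly replace an innermost block $\forall\bar x\exists\bar y\,\psi$ of the original sentence by $P(x_0)$, with $P$ fresh, and add $\forall x_0\forall\bar x\exists\bar y\,(P(x_0)\rightarrow\psi)$. If the block is a sentence, the atom replacing it uses any variable of the enclosing block, or a fixed variable $x$ when there is no enclosing block. What remains in the end is a quantifier-free formula $\alpha(x)$, which we replace by $\forall x\,\alpha(x)$.

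All replaced blocks occur positively, so the result implies $\phi_0$. Conversely, a model of $\phi_0$ is expanded by interpreting each fresh symbol as the set defined by the formula it replaces.
\end{proof}

Fix $\phi$ as in (\ref{eq:nf}), and let $k$ be the largest length of $\bar x_j\bar y_j$. A \emph{base} is a structure for $\tau$ and the unary symbols of $\phi$. It is \emph{over} $\cC$ if its $\tau$-reduct is in $\cC$. A \emph{filling} of a set is an interpretation of the hidden symbols on that set. A \emph{solution} of a base $\str A$ is a filling $s$ of $A$ with $(\str A,s)\models\phi$.

The \emph{value} of a filling at a finite set $S$ consists of the truth values of the hidden facts $R(\bar a)$ with $[\bar a]=S$. Values at different sets can be chosen independently. Values at sets with more than $k$ elements do not affect $\phi$, and we ignore them.

A \emph{demand} is a pair $d=(j,\bar a)$, where $\bar a$ is a tuple of elements of the length of $\bar x_j$. Its \emph{support} is $[\bar a]$, and a \emph{witness} for it is a tuple $\bar b$ with $\psi_j(\bar a,\bar b)$. Anchoring is used only through the following fact.
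\begin{equation}\label{eq:anchor}
\text{The truth of $\psi_j(\bar a,\bar b)$ in a given base depends only on the values at sets $S$ with }[\bar a]\subseteq S\subseteq[\bar a\bar b].
\end{equation}

\begin{lemma}\label{l:glue}
Let $(\str B_\alpha)$ be a well-ordered family of substructures of a base $\str A$, with solutions $s_\alpha$. Assume that every subset of $A$ with at most $k$ elements lies in some $B_\alpha$. Give each such set the value it has in $s_\alpha$, for the first such $\alpha$. The result is a solution of $\str A$.
\end{lemma}

\begin{proof}
Let $(j,\bar a)$ be a demand, and let $B_\alpha$ be the first set containing $[\bar a]$. The demand has a witness $\bar b$ in $(\str B_\alpha,s_\alpha)$. Each $S$ with $[\bar a]\subseteq S\subseteq[\bar a\bar b]$ lies in $B_\alpha$ and in no earlier set, so it keeps its value from $s_\alpha$. By (\ref{eq:anchor}), $\bar b$ is still a witness.
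\end{proof}

This already suggests why well-quasi-orders help. By the lemma, a base has a solution iff each $k$-tuple lies in a substructure that has one. For finite bases over an lwqo class, only finitely many minimal such substructures matter. However, this observation does not tell us how to find them, or whether there are any. It also does not cover infinite bases, where no finite substructure need have a solution.

\section{Elimination of hidden relations}

Here is our main theorem.

\begin{theorem}\label{t:main}
Let $\cK$ be a hereditary lwqo class of finite $\tau$-structures, and let $\phi$ be an anchored sentence. There is a $\forall^*\exists^*$ sentence $\phi^\circ$, using only $\tau$, equality and the unary symbols of $\phi$, such that for every base $\str A$ over $\cK^\infty$,
\[
\str A\text{ has a solution}\quad\Longleftrightarrow\quad\str A\models\phi^\circ .
\]
If membership in $\cK$ is decidable, then $\phi^\circ$ can be computed from $\phi$.
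\end{theorem}

We first describe an enumerable family of first-order conditions, each of which guarantees a solution. We then show that every $\omega$-saturated base over $\cK^\infty$ with a solution meets one of them. Compactness will finish the proof.

\subsection{Plans}

\subsubsection{Patches, requests and offers}

A \emph{plan} has finitely many \emph{levels} $i=0,\ldots,r$. For each level it specifies a number $n_i\ge1$, a first-order formula $\pi_i(z_1,\ldots,z_{n_i})$ in the signature of bases, and a non-empty set $W_i$ of fillings of $\{1,\ldots,n_i\}$. We put
\begin{equation}\label{eq:N}
N_i\;=\;2^{k+3}\cdot m\cdot|W_i|\cdot\max(n_0,\ldots,n_i)^{k+1}.
\end{equation}
It is essential that $N_i$ does not depend on the levels above $i$.

Let $\str A$ be a base. A \emph{patch} of level $i$ is a repetition-free tuple $\bar p$ satisfying $\pi_i$. Patches of different levels are regarded as distinct, even if they are the same tuple. The \emph{admissible} fillings of $\bar p$ are the copies on $[\bar p]$ of the members of $W_i$.

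A \emph{request} of level $i$ is a triple $(\bar p,w,d)$, where $\bar p$ is a patch of level $i$, $w$ is an admissible filling of $\bar p$, and $d=(j,\bar a)$ is a demand with $[\bar a]\subseteq[\bar p]$. An \emph{offer} for this request is a pair $(\bar b,t)$, where $t$ is a filling of $[\bar a\bar b]$, such that:
\begin{itemize}\itemsep0pt
\item[(O1)] $\psi_j(\bar a,\bar b)$ holds under $t$;
\item[(O2)] $t$ agrees with $w$ on $[\bar a\bar b]\cap[\bar p]$;
\item[(O3)] every patch $\bar q$ of level at most $i$ has an admissible filling that agrees with $t$ on $[\bar a\bar b]\cap[\bar q]$.
\end{itemize}
The \emph{outer part} of the offer is $[\bar b]\setminus[\bar p]$. The plan is \emph{valid} in $\str A$ if:
\begin{itemize}\itemsep0pt
\item[(P1)] every set of at most $k$ elements is contained in a patch;
\item[(P2)] every request of level $i$ has a list of $N_i$ offers with pairwise disjoint outer parts.
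\end{itemize}
An offer with empty outer part may be repeated in the list, so one such offer suffices for (P2).

Validity of a plan $\Pi$ is expressed by a first-order sentence $\Theta_\Pi$, computable from $\Pi$. Indeed, all the tuples involved have bounded length, so quantification over $w$ and $t$ amounts to finite conjunctions and disjunctions. Whether two given fillings agree depends only on the equalities between the entries of the tuples.

\subsubsection{Plans and the existence of solutions}

We use the following form of the Local Lemma. Consider finitely many events, each determined by some of a family of independent random variables. Suppose that for each event $E$, the events sharing a variable with $E$, including $E$, have total probability at most $1/4$. Then with positive probability none of the events occurs. This follows from \cite[Lemma~5.1.1]{AS16} with the weights $x_E=2\Pr[E]$.

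\begin{lemma}\label{l:sound}
If some plan is valid in a base $\str A$, finite or infinite, then $\str A$ has a solution.
\end{lemma}

\begin{proof}
\emph{Step 1: Owners.}
Well-order the patches so that higher levels come first. The \emph{owner} of a non-empty set of at most $k$ elements is the first patch containing it; it exists by (P1). From now on we consider only the requests $(\bar p,w,d)$ in which $\bar p$ owns the support of $d$. For each of them fix a list as in (P2).

Let $(\bar b,t)$ be an offer for such a request, with $d=(j,\bar a)$. It \emph{claims} a patch $\bar q$ if $\bar q$ owns a set $S$ with $[\bar a]\subseteq S\subseteq[\bar a\bar b]$ and $S\not\subseteq[\bar p]$. An offer claims at most $2^k$ patches. A claimed patch meets the outer part of the offer. It also contains $[\bar a]$, so it comes after $\bar p$, and its level is at most that of $\bar p$.

\medskip\noindent
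\emph{Step 2: Reservations.}
We choose one offer for each request so that no patch is claimed for two different requests. Let each request pick a position in its list, uniformly and independently.

Fix a patch $\bar q$ of level $h$. It can be claimed only on behalf of demands whose support it contains, and there are at most $mn_h^k$ of these. Such a demand has an owner of some level $i\ge h$ and gives rise to $|W_i|$ requests. For each of them at most $n_h$ offers in the list claim $\bar q$, because their outer parts are disjoint. By (\ref{eq:N}), $|W_i|\,n_h/N_i\le 1/(2^{k+3}mn_h^k)$. Hence
\[
\sum_{X}\Pr[\text{the offer picked by request $X$ claims }\bar q]\;\le\;2^{-k-3}.
\]

For distinct requests $X,Y$ let $E_{XY}$ be the event that their offers claim a common patch. Conditioning on the offer picked by $X$, we get $\sum_{Y\ne X}\Pr[E_{XY}]\le2^k\cdot2^{-k-3}=1/8$. So the events involving $X$ or $Y$ have total probability at most $1/4$. By the Local Lemma, a suitable choice exists for every finite set of requests. All lists are finite, so by compactness one exists for all requests together.

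\medskip\noindent
\emph{Step 3: Filling.}
If a patch $\bar q$ is claimed by a chosen offer $(\bar b,t)$, select for it an admissible filling agreeing with $t$, as provided by (O3). For every other patch select any admissible filling. Give each set the value it has in the filling selected for its owner.

Consider a demand $d=(j,\bar a)$. Let $\bar p$ be the owner of $[\bar a]$, let $w$ be the filling selected for $\bar p$, and let $(\bar b,t)$ be the offer chosen for $(\bar p,w,d)$. Take $S$ with $[\bar a]\subseteq S\subseteq[\bar a\bar b]$. If $S\subseteq[\bar p]$, then $\bar p$ owns $S$, and by (O2) the value of $S$ is the one in $t$. Otherwise the owner of $S$ is claimed by this offer, and again the value of $S$ is the one in $t$. By (O1) and (\ref{eq:anchor}), $\bar b$ is a witness for $d$.
\end{proof}

\subsection{From a saturated model to a plan}

In this subsection and the next, $\str A$ is an $\omega$-saturated base over $\cK^\infty$ that has a solution. Formulas are in the signature of bases and are evaluated in $\str A$.

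\subsubsection{Existential types}

For tuples of equal length, write $\bar a\preceq\bar b$ if every existential formula true of $\bar a$ is true of $\bar b$. This relation is transitive and passes to corresponding subtuples. It implies that $\bar a\mapsto\bar b$ is a partial isomorphism. Moreover,
\begin{equation}\label{eq:forth}
\text{if $\bar a\preceq\bar b$ and $c\in A$, then $\bar ac\preceq\bar be$ for some $e\in A$.}
\end{equation}
To see this, consider the formulas $\theta(\bar b,y)$ with $\theta$ existential and true of $\bar ac$. They are finitely satisfiable, so $\omega$-saturation provides $e$.

The next lemma is the only place in the proof of Theorem~\ref{t:main} where the lwqo assumption is invoked.

\begin{lemma}\label{l:noether}
There are no infinite sequences of tuples $\bar a_0,\bar a_1,\ldots$ of a common length and existential formulas $\theta_0,\theta_1,\ldots$ such that $\bar a_n$ satisfies $\theta_n$ but no $\theta_i$ with $i<n$.
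\end{lemma}

\begin{proof}
Suppose there are. Choose a finite substructure $\str B_n$ in which $\theta_n(\bar a_n)$ holds, and mark each position of $\bar a_n$ by its own unary symbol. As $\cK$ is lwqo, for some $i<n$ there is an embedding of $\str B_i$ into $\str B_n$ sending $\bar a_i$ to $\bar a_n$. Then $\bar a_n$ satisfies $\theta_i$.
\end{proof}

A finite piece of a solution can be moved upwards along $\preceq$.

\begin{lemma}\label{l:transport}
If $s$ is a solution of $\str A$ and $\bar g\preceq\bar e$, then some solution of $\str A$ restricts on $[\bar e]$ to the copy, under $\bar g\mapsto\bar e$, of the restriction of $s$ to $[\bar g]$.
\end{lemma}

\begin{proof}
Take an at most countable elementary substructure $(\str B,s')$ of $(\str A,s)$ containing $\bar g$. Repeated use of (\ref{eq:forth}) gives an embedding $f\colon\str B\to\str A$ of bases with $f(\bar g)=\bar e$. The copy of $s'$ is a solution of $f(\str B)$. Apply Lemma~\ref{l:glue} to the family consisting of $f(\str B)$ followed by $\str A$.
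\end{proof}

\subsubsection{Some combinatorics: closed tuples}

Let $\cl(\bar a)$ be the union of all finite sets that are defined by existential formulas with parameters $\bar a$. It contains $[\bar a]$. A tuple $\bar c$ is \emph{closed} if $\cl(\bar c)=[\bar c]$.

The set $\cl(\bar a)$ is always finite. Otherwise we could choose $b_0,b_1,\ldots$ so that each $b_n$ lies in a finite set defined by an existential formula $\theta_n(\bar a,y)$ and outside the sets chosen earlier. The tuples $\bar ab_n$ would contradict Lemma~\ref{l:noether}.

By a \emph{projection} we mean a map that selects $k$ positions of a tuple, possibly with repetitions.

\begin{lemma}\label{l:closed}
Let $D\subseteq A^k$ be non-empty and first-order definable without parameters. There are a closed tuple $\bar c$, a projection $H$ and an existential formula $\lambda(\bar z)$, true only of repetition-free tuples, such that:
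\begin{itemize}\itemsep0pt
\item[(a)] $\lambda(\bar c)$ holds and $H(\bar c)\in D$;
\item[(b)] if $\lambda(\bar p)$ holds and $H(\bar p)\in D$, then $\bar p\preceq\bar c$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: A locally greatest tuple.}
For an existential formula $\mu$, let $D_\mu$ be the set of its realizations in $D$. We claim that for some $\mu$, the set $D_\mu$ is non-empty, and any two existential formulas realized in $D_\mu$ have a common realization in $D_\mu$.

Suppose not, and start with a valid formula $\mu_0$. Given $\mu_n$ with $D_{\mu_n}\ne\emptyset$, choose existential $\theta_n,\theta'_n$ that are realized in $D_{\mu_n}$ but not jointly. Let $\bar a_n\in D_{\mu_n}$ realize $\theta_n$, and put $\mu_{n+1}=\mu_n\wedge\theta'_n$. For $i<n$ the tuple $\bar a_n$ is in $D_{\mu_i}$ and satisfies $\theta_i'$, so it fails $\theta_i$. This contradicts Lemma~\ref{l:noether}.

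Fix $\mu$ as in the claim. The existential formulas realized in $D_\mu$ are closed under conjunction, so by saturation a single $\bar a\in D_\mu$ realizes them all. Thus $\bar b\preceq\bar a$ for every $\bar b\in D_\mu$.

\medskip\noindent
\emph{Step 2: Its closure.}
Let $\bar c$ enumerate $\cl(\bar a)$ without repetitions, and let $H$ be the projection with $H(\bar c)=\bar a$. The finite set $\cl(\bar a)$ is defined by a single existential formula $\delta(\bar a,y)$. Let $\kappa(\bar x,\bar z)$ be the conjunction of the following: the entries of $\bar z$ are distinct; each of them satisfies $\delta(\bar x,\cdot)$; and, for each rearrangement $\bar c'$ of $\bar c$ with $\bar c\not\preceq\bar c'$, an existential formula in $\bar z$ that is true of $\bar c$ and false of $\bar c'$.

Then $\kappa(\bar a,\bar c)$ holds. Every realization of $\kappa(\bar a,\bar z)$ has the form $\sigma\bar c$ for a permutation $\sigma$ of the positions, with $\bar c\preceq\sigma\bar c$. Permuting variables gives $\bar c\preceq\sigma\bar c\preceq\sigma^2\bar c\preceq\cdots$, and $\sigma$ has finite order. Therefore
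\begin{equation}\label{eq:kappa}
\kappa(\bar a,\bar z)\text{ has finitely many realizations $\bar c'$, and each satisfies }\bar c'\preceq\bar c.
\end{equation}

To see that $\bar c$ is closed, let $\theta(\bar c,y)$ be existential with exactly $n$ realizations. Having more than $n$ realizations is an existential property of the parameters. So by (\ref{eq:kappa}) the formula $\exists\bar z\,(\kappa(\bar a,\bar z)\wedge\theta(\bar z,y))$ defines a finite set. Hence the realizations of $\theta(\bar c,y)$ lie in $\cl(\bar a)=[\bar c]$.

\medskip\noindent
\emph{Step 3: The formula.}
Put $\lambda(\bar z)=\mu(H(\bar z))\wedge\kappa(H(\bar z),\bar z)$. Then (a) is clear. For $\bar p$ as in (b) we have $H(\bar p)\in D_\mu$, so $H(\bar p)\preceq\bar a$. By (\ref{eq:forth}) there is $\bar c'$ with $H(\bar p)\,\bar p\preceq\bar a\,\bar c'$. Then $\kappa(\bar a,\bar c')$ holds, and $\bar p\preceq\bar c'\preceq\bar c$ by (\ref{eq:kappa}).
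\end{proof}

Outside a closed tuple, witnesses are plentiful.

\begin{lemma}\label{l:disjoint}
Let $\bar c$ be closed, and let $\chi(\bar c,\bar y)$ be existential, with $\bar y$ non-empty. Assume that it has a realization and that all its realizations are disjoint from $\bar c$. Then for every $N$ it has $N$ pairwise disjoint realizations.
\end{lemma}

\begin{proof}
Otherwise the entries of a maximal family of pairwise disjoint realizations form a finite set meeting every realization. A \emph{transversal} of a finite family $F$ of realizations is a set meeting each member of $F$. Let $\ell(F)$ be the least size of a transversal. These numbers are bounded; let $\ell\ge1$ be their maximum. If $\ell(F)=\ell$, then every $\ell$-element transversal of $F$ consists of entries of members of $F$, so there are finitely many. Call $F$ \emph{optimal} if $\ell(F)=\ell$ and the number of its $\ell$-element transversals is least possible.

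An $\ell$-element transversal of an optimal family meets every realization of $\chi(\bar c,\bar y)$. Indeed, adding a missed realization to the family would keep $\ell(F)=\ell$ and lower the number of such transversals.

Fix an optimal $F$ and an element $u$ of one of its $\ell$-element transversals. Let $\eta(\bar c,y)$ say that there is a family $F'$ of realizations with the same pattern of equalities between entries as $F$, in which $y$ takes the place of $u$. This formula is existential and is true of $u$. Any such $F'$ is optimal, and $y$ lies in an $\ell$-element transversal of $F'$. That transversal meets all realizations, so it is a transversal of $F$, and $y$ is an entry of a member of $F$. Thus $\eta(\bar c,y)$ defines a finite set, and $u\in\cl(\bar c)=[\bar c]$. But $u$ is an entry of a realization, a contradiction.
\end{proof}

\subsubsection{Construction of a plan}

We construct the levels in increasing order. Along with level $i$ we define a tuple $\bar c_i$ and an existential formula $\gamma_i(\bar x)$ with $k$ free variables.

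Let $D_i$ be the set of $k$-tuples satisfying none of $\gamma_0,\ldots,\gamma_{i-1}$; in particular $D_0=A^k$. If $D_i$ is empty we stop. Otherwise let $\bar c_i,H_i,\lambda_i$ be given by Lemma~\ref{l:closed} for $D_i$. Let $n_i$ be the length of $\bar c_i$. Identifying $[\bar c_i]$ with $\{1,\ldots,n_i\}$, let $W_i$ be the set of restrictions to $[\bar c_i]$ of \emph{all} solutions of $\str A$. It is non-empty. At this point $N_i$ is determined.

Take $w\in W_i$ and a demand $d$ with support in $[\bar c_i]$; there are finitely many such pairs. Choose a solution $s_{w,d}$ extending $w$, and a witness $\bar b_{w,d}$ for $d$ under $s_{w,d}$. Let $\bar u$ enumerate $[\bar b_{w,d}]\setminus[\bar c_i]$ without repetitions. Choose an existential formula $\chi_{w,d}(\bar z,\bar y)$, true of $\bar c_i\bar u$, such that for each of its realizations $\bar p\bar v$ the map $f\colon\bar c_i\bar u\mapsto\bar p\bar v$ has two properties:
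\begin{itemize}\itemsep0pt
\item[(C1)] $f$ is a partial isomorphism of $\str A$;
\item[(C2)] if $\bar g$ is a tuple of at most $k$ entries of $\bar c_i\bar u$, if $\bar e$ is a tuple of entries of some $\bar c_h$ with $h\le i$, and if $f(\bar g)\preceq\bar e$, then $\bar g\preceq\bar e$.
\end{itemize}
For (C1), we include the atomic type of $\bar c_i\bar u$ in $\chi_{w,d}$. For (C2), note that there are finitely many pairs $\bar g,\bar e$. For each pair with $\bar g\not\preceq\bar e$ we include, on the variables corresponding to $\bar g$, an existential formula true of $\bar g$ and false of $\bar e$.

Let $\theta_i(\bar z)$ be the conjunction of $\lambda_i(\bar z)$ and, for all $w$ and $d$, the existential formulas
\[
\text{``there are $N_i$ pairwise disjoint tuples $\bar y$ with $\chi_{w,d}(\bar z,\bar y)$''.}
\]
When $\bar u$ is empty, this conjunct is just $\chi_{w,d}(\bar z)$. By (C1) and Lemma~\ref{l:disjoint}, $\theta_i(\bar c_i)$ holds. We complete the level by setting
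\[
\gamma_i(\bar x)=\exists\bar z\,\bigl(\theta_i(\bar z)\wedge\bar x=H_i(\bar z)\bigr),
\qquad
\pi_i(\bar z)=\theta_i(\bar z)\wedge\bigwedge_{h<i}\neg\gamma_h(H_i(\bar z)).
\]

The tuple $H_i(\bar c_i)$ satisfies $\gamma_i$ and no earlier $\gamma_h$. By Lemma~\ref{l:noether} the construction stops after finitely many levels, and so it produces a plan.

\subsection{Correctness}

\begin{lemma}\label{l:complete}
The plan just constructed is valid in $\str A$.
\end{lemma}

\begin{proof}
For (P1), take $\bar a\in A^k$. Since the construction stopped, $\bar a$ satisfies some $\gamma_i$; take the least such $i$. Then $\bar a=H_i(\bar p)$ for some $\bar p$ satisfying $\theta_i$, and this $\bar p$ is a patch of level $i$.

For (P2), first observe that Lemma~\ref{l:closed}(b) gives
\begin{equation}\label{eq:below}
\bar q\preceq\bar c_h\quad\text{for every patch $\bar q$ of level $h$.}
\end{equation}
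Consider a request of level $i$ with patch $\bar p$. Its filling and its demand are the copies, under $\bar c_i\mapsto\bar p$, of some $w\in W_i$ and some $d=(j,\bar a)$ with $[\bar a]\subseteq[\bar c_i]$. Let $s=s_{w,d}$ and $\bar b=\bar b_{w,d}$, and let $\bar u$ be as in the construction. Since $\theta_i(\bar p)$ holds, there is a list of $N_i$ pairwise disjoint, possibly empty, tuples $\bar v$ with $\chi_{w,d}(\bar p,\bar v)$.

For each of them let $f\colon\bar c_i\bar u\mapsto\bar p\bar v$, and let $t$ be the copy under $f$ of the restriction of $s$ to $[\bar a\bar b]$. We show that $(f(\bar b),t)$ is an offer. Its outer part is $[\bar v]$, so this will prove (P2).

Condition (O1) follows from (C1), as $\bar b$ is a witness for $d$ under $s$. Condition (O2) holds because $s$ extends $w$.

For (O3), let $\bar q$ be a patch of level $h\le i$. If it does not meet $f([\bar a\bar b])$, any admissible filling will do. Otherwise let $\bar g$ enumerate those elements of $[\bar a\bar b]$ that $f$ maps into $[\bar q]$, and let $\bar e$ be the image of $f(\bar g)$ under $\bar q\mapsto\bar c_h$. By (\ref{eq:below}) we have $f(\bar g)\preceq\bar e$, so $\bar g\preceq\bar e$ by (C2). Lemma~\ref{l:transport} gives a solution whose restriction to $[\bar e]$ is the copy of the restriction of $s$ to $[\bar g]$. The restriction of this solution to $[\bar c_h]$ belongs to $W_h$. Its copy on $\bar q$ is admissible and agrees with $t$ on $[f(\bar g)]$, as required.
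\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The theory $T_\cK\cup\{\phi\}\cup\{\neg\Theta_\Pi:\Pi\text{ a plan}\}$ is inconsistent. Otherwise it would have an $\omega$-saturated model, whose base would contradict Lemma~\ref{l:complete}. By compactness, $T_\cK\cup\{\phi\}$ implies a finite disjunction $\Theta$ of sentences $\Theta_\Pi$. By Lemma~\ref{l:sound}, any such $\Theta$ holds in a base over $\cK^\infty$ exactly when that base has a solution.

By Lemma~\ref{l:glue}, the union of a chain of bases with solutions has a solution. So the models of $T_\cK\cup\{\Theta\}$ are closed under unions of chains. By the Chang--\L{}o\'s--Suszko theorem this theory is axiomatized by $\forall^*\exists^*$ sentences. By compactness, $\Theta$ is equivalent modulo $T_\cK$ to a single such sentence $\phi^\circ$.

If membership in $\cK$ is decidable, then $T_\cK$ is recursively enumerable. We find $\Theta$ by enumerating the consequences of $T_\cK\cup\{\phi\}$, and then $\phi^\circ$ by enumerating those of $T_\cK$.
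\end{proof}

\subsection{Decidability}

Lemma~\ref{l:nf} and Theorem~\ref{t:main} give the non-trivial direction of the following transfer result.

\begin{theorem}\label{t:transfer}
Let $\cK$ be a hereditary lwqo class of finite $\tau$-structures with decidable membership, and let $\cC\subseteq\cK^\infty$. Satisfiability over $\cC$ is decidable for $\ASF[\tau]$ if and only if it is decidable for $\forall^*\exists^*$ sentences over $\tau$, equality and unary symbols.
\end{theorem}

\begin{corollary}\label{c:examples}
Satisfiability of $\ASF[\tau]$ is decidable over each of the following classes:
\begin{itemize}\itemsep0pt
\item[(a)] all linear orders; finite linear orders; well-orders; the single order $(\mathbb N,<)$;
\item[(b)] finite ordered trees, with the ancestor order, the document order and the ternary relation ``$z$ is the least common ancestor of $x$ and $y$'';
\item[(c)] all structures, or all finite structures, with a fixed number of nested equivalence relations $E_1\subseteq\cdots\subseteq E_n$.
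\end{itemize}
\end{corollary}

\begin{proof}
Let $\cK$ consist of the finite structures that embed into members of the class. Membership in $\cK$ is decidable. In case (b) this is because closing $n$ nodes under least common ancestors gives fewer than $2n$ nodes. The class $\cK$ is lwqo by Higman's lemma \cite{Hig52} in case (a), and by iterating that lemma in case (c). In case (b) we use Kruskal's theorem \cite{Kru60} for ordered trees, with an extra label marking the substructure.

It remains to decide first-order sentences over $\tau$ and unary symbols. By the L\"owenheim--Skolem theorem it suffices to consider at most countable members of the class. These are interpretable, by the usual monadic second-order encodings, in the infinite binary tree. So Rabin's theorem \cite{Rab69} applies.
\end{proof}

Theorem~\ref{t:main} keeps the unary relations fixed, which has two further consequences. Over finite linear orders, $(\mathbb N,<)$ and finite trees, we may conjoin to the input any monadic second-order sentence about the built-in and unary symbols, and satisfiability stays decidable. Also, the finite words that expand to a model of a given $\ASF[<]$ sentence form a regular language, and an automaton for it can be computed.

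\section{Undecidability with free use of a successor}

We now show that a built-in successor relation, even one that is only existentially definable, leads to undecidability. Say that a class $\cC$ of finite $\tau$-structures \emph{has paths} if there is an existential formula $\eps(x,y)$, over $\tau$ and unary symbols, with the following property. For every $n\ge1$, some labelled member of $\cC$ has distinct elements $a_0,\ldots,a_{n+1}$ such that $\eps$ defines in it exactly the pairs $(a_i,a_{i+1})$, $0\le i\le n$.

\begin{theorem}\label{t:paths}
Let $\cC$ be a class of finite $\tau$-structures that has paths.
\begin{itemize}\itemsep0pt
\item[(a)] Satisfiability of anchored sentences over $\cC$ is undecidable, even if all hidden symbols are ternary.
\item[(b)] If $\cC$ is hereditary, then for some anchored sentence, having a solution is not first-order definable among the bases over $\cC$.
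\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $C$ be a finite set of colours with $0\in C$. Let $T\subseteq C^4$ be a set of tiles, given by their left, right, bottom and top colours. By the standard encoding of halting computations, it is undecidable whether $T$ tiles some rectangle with all outer edges coloured $0$ (cf.~\cite{GR97}). Copies of such a rectangle fill a square, so the same holds for squares.

We use a fresh unary symbol $P$ and ternary symbols $U_c,V_c$ for $c\in C$. Take the conjunction of the following sentences.
\begin{enumerate}\itemsep0pt
\item Every element has at most one $\eps$-successor and at most one $\eps$-predecessor.
\item $\exists x\exists y\,(\neg P(x)\wedge\eps(x,y)\wedge P(y))$ and $\forall x\exists y\,(P(x)\rightarrow\eps(x,y))$.
\item For all $x,y,z$, exactly one $U_c(x,y,z)$ and exactly one $V_c(x,y,z)$ holds.
\item For all $x,y,z$, we have $U_0(x,y,z)$ unless $P(x)\wedge P(y)$, and $V_0(x,y,z)$ unless $P(y)\wedge P(z)$.
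\item For each $(l,r,b,t)\in C^4\setminus T$:
\begin{align*}
\forall x\forall y\exists z\,\bigl[P(x)\wedge P(y)\rightarrow{}
&(\eps(z,x)\wedge\neg U_l(z,x,y))\vee(\eps(x,z)\wedge\neg U_r(x,z,y))\\
{}\vee{}&(\eps(z,y)\wedge\neg V_b(x,z,y))\vee(\eps(y,z)\wedge\neg V_t(x,y,z))\bigr].
\end{align*}
\end{enumerate}
The quantifiers of $\eps$ become universal only in item~1, which has no hidden atoms. So, after prenexing and adding a dummy universal quantifier in item~2, we have an anchored sentence.

Consider a finite model. By item~2 there is an $\eps$-edge from some $a_0\notin P$ to some $a_1\in P$, and we can follow $\eps$ as long as we stay in $P$. By item~1, the first element to be repeated would have to be $a_0$. So after $a_1,\ldots,a_n\in P$ we reach some $a_{n+1}\notin P$. For $1\le i,j\le n$, assign to the cell $(i,j)$ the unique $(l,r,b,t)$ such that
\[
U_l(a_{i-1},a_i,a_j),\quad U_r(a_i,a_{i+1},a_j),\quad V_b(a_i,a_{j-1},a_j),\quad V_t(a_i,a_j,a_{j+1}).
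\]
By items~1 and~5 this quadruple is in $T$. Neighbouring cells read their common edge from the same fact, and the outer edges have colour $0$ by item~4.

Conversely, given a tiling of the $n\times n$ square, take a labelled member of $\cC$ with a path $a_0,\ldots,a_{n+1}$, and let $P=\{a_1,\ldots,a_n\}$. Colour the displayed triples according to the tiling, and use the colour $0$ everywhere else. Items 1--5 then hold.

(b) With $Q$ a fresh unary symbol, $B$ a hidden binary symbol and $\oplus$ exclusive disjunction, consider
\begin{align*}
&\forall x\forall y\,\bigl(B(x,y)\rightarrow P(x)\wedge P(y)\bigr)\;\wedge\\
&\forall x\exists y\exists z\,\bigl(P(x)\rightarrow\eps(y,x)\wedge\eps(x,z)\wedge(Q(x)\leftrightarrow (B(y,x)\oplus B(x,z)))\bigr).
\end{align*}
For each $n$ take a labelled member with a path $a_0,\ldots,a_{n+1}$. Restrict it to the path and to witnesses for the $n+1$ instances of $\eps$. We get a labelled member of $\cC$ of size $O(n)$ in which $\eps$ defines the same path. Let $P=\{a_1,\ldots,a_n\}$ and $Q\subseteq P$.

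In a solution, $B$ is false on the first and the last edge, and changes exactly at the elements of $Q$. So there is a solution iff $|Q|$ is even. A first-order definition, with everything except $Q$ hard-wired, would give circuits of constant depth and polynomial size for parity. These do not exist \cite{FSS84}.
\end{proof}

For finite words with a built-in successor relation, $\eps$ is an atom and item~1 can be omitted. Items 2--5 then use three variables and, apart from the successor atoms, obey the syntax of \AUFm. So a freely used successor gives undecidability with three variables, while a freely used order is harmless with any number of them.

For graphs, the two sides meet. Graphs are simple and undirected, with a built-in edge relation $E$. We use the following result of Dumas and Lopez \cite[Theorems 5 and 6]{DL26}. If a hereditary class of finite graphs has bounded clique-width and is not lwqo, then it existentially transduces all finite paths. This means that there are existential formulas, over $E$ and finitely many unary symbols, that define the vertices and the edges of any given finite path in a suitable labelled member of the class.

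\begin{theorem}\label{t:dichotomy}
For a hereditary class $\cK$ of finite graphs of bounded clique-width, the following are equivalent:
\begin{itemize}\itemsep0pt
\item[(i)] $\cK$ is labelled well-quasi-ordered;
\item[(ii)] satisfiability of $\ASF[E]$ over $\cK$ is decidable;
\item[(iii)] for every anchored sentence, having a solution is first-order definable among the bases over $\cK$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (i). Then (iii) follows from Theorem~\ref{t:main}. For (ii), recall Pouzet's observation \cite{Pou72} that $\cK$ has finitely many minimal forbidden induced subgraphs. Indeed, given infinitely many, delete a vertex from each and label its neighbours. An embedding between two of the resulting labelled members of $\cK$ extends to an embedding between the forbidden graphs, contrary to minimality.

Thus $\cK$ is first-order definable among finite graphs, and membership in it is decidable. For each $c$, it is decidable whether a monadic second-order sentence holds in some finite graph of clique-width at most $c$ \cite{CE12}. Hence first-order sentences over $E$ and unary symbols are decidable over $\cK$, and Theorem~\ref{t:transfer} gives (ii).

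Assume that (i) fails, and let $\eta(x,y)$ be the edge formula given by the theorem of Dumas and Lopez. Mark the vertices of the defined path by fresh symbols $C_0,C_1,C_2$, according to their position modulo $3$. The formula $\eta(x,y)\wedge\bigvee_{i<3}(C_i(x)\wedge C_{(i+1)\bmod 3}(y))$ shows that $\cK$ has paths. By Theorem~\ref{t:paths}, both (ii) and (iii) fail.
\end{proof}

Duron, M\"ahlmann and Toru\'nczyk \cite[Theorem 1.3]{DMT26} proved that a hereditary class of finite graphs that is well-quasi-ordered with two labels has bounded clique-width. Consequently $\ASF[E]$ is decidable over \emph{every} hereditary lwqo class of finite graphs.

Finally, neither syntactic restriction in Theorem~\ref{t:main} can be dropped, even for $\tau=\emptyset$. Without anchoring we would obtain the G\"odel class with equality, which is undecidable \cite{Gol84}. As for the prefix, \cite[Section 4]{Kie23} presents the sentence
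\[
\exists x\,S(x)\wedge\forall x\exists y\forall z\,\bigl(\neg S(y)\wedge R(x,y,z)\wedge(x=z\vee\neg R(z,y,x))\bigr),
\]
which is satisfiable but has only infinite models. Its hidden atoms contain all the variables. Still, $R$ cannot be eliminated, since a satisfiable sentence with only unary symbols and equality has a finite model.

\section{Conclusions}

Anchored $\forall^*\exists^*$ blocks can be combined with free use of any built-in relations whose finite substructures lie in a hereditary lwqo class with decidable membership. Relations of higher arity then add nothing to the question of decidability. For hereditary classes of finite graphs of bounded clique-width, labelled well-quasi-ordering is exactly what decidability requires.

The main question left open is complexity. Our proof bounds neither the number of levels of a plan nor the sizes of its patches, and we do not know whether $\ASF[<]$ over finite linear orders is elementary. A second question concerns hereditary classes that are not lwqo and do not have paths. Theorem~\ref{t:dichotomy} rests on the absence of such classes among graphs of bounded clique-width, and our results say nothing about any that exist elsewhere.

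\end{document}
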